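\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}\newcommand{\G}{\mathbb G}
\newcommand{\Ac}{\mathcal A}\newcommand{\Bc}{\mathcal B}\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}\newcommand{\Hc}{\mathcal H}\newcommand{\Ic}{\mathcal I}
\newcommand{\Oc}{\mathcal O}\newcommand{\Vc}{\mathcal V}\newcommand{\Zc}{\mathcal Z}
\newcommand{\veps}{\varepsilon}\newcommand{\re}{\operatorname{Re}}
\newcommand{\bh}{\mathrm{bh}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

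\title{Optimal portfolios without rebalancing in rough forward variance markets:\\ irrational versus rational Hurst index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study frictionless forward variance markets of Bergomi type. The curve is driven by an arbitrary continuous semimartingale, through mean reverting fractional (Mittag-Leffler) kernels with distinct rates. The market may be incomplete, and its coefficients may depend on prices.

When the Hurst indices are irrational, we prove that the gain of every dynamic variance swap strategy adapted to the curve is a limit, in probability and uniformly in time, of gains of buy-and-hold portfolios. If the curve generates the filtration, the supremum of expected utility is therefore unchanged when the swaps may be bought only once and sold only once, stocks being traded freely.

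Irrationality cannot be dropped. Consider the one-factor model, with or without mean reversion, so that rough Bergomi is included. For constant volatility of volatility, a constant non-zero risk premium, power utility and no stock trading, the two values coincide if and only if the Hurst index is irrational.
\end{abstract}

\section{Introduction}

Since Merton \cite{Merton}, the solution of a portfolio problem in continuous time has been a rule for trading at every instant. For power utilities in incomplete markets with stochastic volatility, this rule was obtained from a classical solution of the HJB equation by Zariphopoulou \cite{Zar} and Pham \cite{Pham}. Aktar and Taflin \cite{AT} considered coefficients which also depend on time and on prices. Their declared goal was the optimal portfolio problem in incomplete forward variance models, where, as in the bond markets of Ekeland and Taflin \cite{ET}, a whole curve of maturities is traded.

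In such a market the HJB equation gives an optimal exposure to the noise of the curve. It does not say which maturities to hold, nor how often they must be traded. This article addresses the second question for the following markets.
\begin{itemize}
\item \textbf{Forward Variance Market (FVM)}\\
The traded assets are a bank account with zero interest rate, finitely many stocks, and variance swaps maturing in an interval beyond the horizon $T$. The forward variances satisfy $d\xi_t(u)=\xi_t(u)K(u-t)\cdot dM_t$. The components of $K$ are fractional kernels with Hurst indices $H_i$ and mean reversion rates $\kappa_i$, and $M$ is any continuous semimartingale.
\end{itemize}
The answer depends on the arithmetic of the $H_i$. Suppose that they are irrational and that the $\kappa_i$ are positive and distinct. Then any swap strategy which uses only the history of the curve can be replaced, with arbitrarily small error, by finitely many swaps bought at time $0$ (Theorem \ref{thm:rep}). One purchase and one sale give the full value of the portfolio problem whenever the optimal exposure is of this kind. For power utilities and non-degenerate problems, this condition is also necessary (Theorem \ref{thm:opt}). If instead the Hurst index is rational, there is a strictly positive loss already in Merton's problem with one factor and constant coefficients (Theorem \ref{thm:iff}). That theorem also covers the rough Bergomi model, $\kappa=0$, in both directions.

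Forward variance models were developed in \cite{Bergomi}, \cite{Buehler}, and the rough Bergomi model in \cite{BFG}. The Mittag-Leffler kernel is the one produced by linear mean reversion in a fractional equation, and is familiar from the rough Heston model \cite{ER}. Investment and hedging with dynamically traded variance swaps are studied in \cite{ELW} and \cite{FHT}. The approximate completeness of bond markets in \cite{BKR}, \cite{ET} also rests on continuous trading.

Static spanning goes back to Ross \cite{Ross}, and Haugh and Lo \cite{HL} approximate optimal dynamic policies by buy-and-hold portfolios. Both use options, whose strikes supply the non-linearity. Static positions in given derivatives, combined with dynamic trading in stocks, are studied in \cite{IJS}, \cite{ALS}, and for rough volatility in \cite{DKO}. Here the static instruments are linear contracts, indexed by maturity alone, and the targets are arbitrary path dependent strategies. We know of no earlier result in which spanning depends on the rationality of the Hurst index.

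The proofs go as follows. By the Hahn--Banach theorem, static replication is governed by the entire functions which vanish on the curve $u\mapsto K(u-\cdot)$. When $u$ turns around the origin of the complex plane, the kernel picks up exponential terms (the Stokes phenomenon). We show that these entire functions must vanish on the linear span of all those exponentials (Proposition \ref{prop:hull}). The idea that Stokes transitions preserve relations comes from differential Galois theory, cf.\ \cite{MR}. There are infinitely many exponentials exactly when $H$ is irrational. This gives the strategies with deterministic proportions, and Runge's theorem gives the others.

The converse needs a different argument. A stop-loss order turns convergence in probability into convergence of utilities, so an obstruction in $L^2$ is not enough. For rational $H$, suitable averages of the kernel are functions on a Fermat curve. A Fredholm argument on this curve shows that, after conditioning, convergence in probability of static payoffs implies convergence in $L^2$. Their limits then inherit algebraic relations which Merton's optimal wealth violates (Section \ref{sec:rat}).

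\medskip\noindent\textbf{Notations:}
$E=C^1([0,T];\C^d)$, with norm $\|h\|=\sup|h|+\sup|h'|$, and $\mathbf e_1,\dots,\mathbf e_d$ is the canonical basis of $\C^d$. $\Oc$ is the space of entire functions $E\to\C$ which are bounded on bounded sets. Convergence in probability, uniformly on $[0,T]$, is abbreviated ucp. $L^0$ carries the topology of convergence in probability. Constants $C$ may change from line to line.

\section{The mathematical model and main results}

Fix $T>0$ and a probability space with a filtration $\F=(\mathcal F_t)_{0\le t\le T}$ satisfying the usual conditions. The vector $S$ of stock prices is a continuous semimartingale; there may be no stock. The process $M$ is a continuous $\R^d$-valued semimartingale with $M_0=0$, and $\G$ is the usual augmentation of its natural filtration. For a bounded deterministic function $h$ we set
\[
\Ec_t(h)=\exp\Big(\int_0^th\cdot dM-\frac12\int_0^th\cdot d\langle M\rangle h\Big).
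\]
This is the wealth obtained from one unit by continuously rebalancing to the proportional exposure $h$. For $h\in E$, the first integral is defined path by path through integration by parts.

Let $H_i\in(0,\frac12)$, $\alpha_i=H_i+\frac12$ and $\kappa_i\ge0$. The kernel $K=(K_1,\dots,K_d)$ is
\begin{equation}\label{K}
K_i(x)=\sum_{j\ge1}\frac{(-\kappa_i^{\alpha_i})^{j-1}\,x^{j\alpha_i-1}}{\Gamma(j\alpha_i)},\qquad x>0 .
\end{equation}
For $\kappa_i=0$ this is the rough Bergomi kernel $x^{H_i-1/2}/\Gamma(\alpha_i)$.

The traded maturities form an interval $J\subset(T,\infty)$ of positive length, which may be arbitrarily short or unbounded. Given a continuous initial curve $\xi_0>0$, the forward variances are
\begin{equation}\label{xi}
\xi_t(u)=\xi_0(u)\,\Ec_t(k_u),\qquad k_u(s)=K(u-s),\qquad 0\le s,t\le T<u .
\end{equation}
The difference of two variance swaps with maturities $u<u'$ is worth $\int_u^{u'}\xi_t$, up to a constant. A \emph{buy-and-hold portfolio} is a finite combination of such differences, that is, a real step function $c$ with compact support in $J$. Its gain is
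\begin{equation}\label{V}
V^c_t=\int c(u)\big(\xi_t(u)-\xi_0(u)\big)\,du=\int_0^t\psi^c\cdot dM,
\qquad \psi^c_s=\int c(u)\xi_s(u)K(u-s)\,du .
\end{equation}
The process $\psi^c$ is $\G$-predictable. The gain of any dynamic strategy in the swaps is likewise of the form $\int\varphi\cdot dM$, and we call $\varphi$ its \emph{exposure}.

Fix an initial wealth $X_0>0$. Let $\Ac$ be the set of strictly positive processes
\[
X=X_0+\int\pi\cdot dS+\int\varphi\cdot dM,
\]
where $\pi$ and $\varphi$ are $\F$-predictable, and integrable with respect to $S$ and $M$ respectively. Let $\Ac_\bh$ be the set of those $X\in\Ac$ which have the form
\begin{equation}\label{Abh}
X_t=X_0+\int_0^t\pi\cdot dS+V^c_{t\wedge\tau}
\end{equation}
for a buy-and-hold portfolio $c$ and a stopping time $\tau\le T$. Thus the swaps are bought at time $0$ and are all sold at time $\tau$. For a concave non-decreasing $U:(0,\infty)\to\R$ we compare
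\[
v=\sup_{X\in\Ac}\E[U(X_T)]\qquad\text{and}\qquad v_\bh=\sup_{X\in\Ac_\bh}\E[U(X_T)]\le v ,
\]
an expectation being $-\infty$ when the negative part is not integrable. A \emph{power utility} is $U(x)=x^a/a$ with $a<1$, $a\ne0$.

Condition related to mean reversion:
\begin{condition}\label{c1}
The rates $\kappa_1,\dots,\kappa_d$ are strictly positive and pairwise distinct.
\end{condition}

Condition related to roughness:
\begin{condition}\label{c2}
The indices $H_1,\dots,H_d$ are irrational.
\end{condition}

Condition used only for the converse statements:
\begin{condition}\label{c3}
$U$ is a power utility, and $(S,M)$ is an It\^o process whose instantaneous covariance matrix $\Sigma_t$ is positive definite. The value $v$ is finite and is attained by some $\hat X\in\Ac$ whose exposure satisfies $\hat\varphi\ne0$, $dt\,d\PP$-a.e.
\end{condition}

\begin{remark}\label{rmk:model}
\begin{enumerate}
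\item Under Condition \ref{c1} the $K_i$ are linearly independent analytic functions, by (\ref{rho}) below. So $M$ can be recovered from (\ref{xi}), and $\G$ is the filtration of the traded curve.
\item The equality $\G=\F$ does not mean that the market is complete, since the curve reveals unhedgeable factors through its quadratic variation. The price dependent coefficients of \cite{AT} give an example. Let $d=1$, let $Z=(\ln S,Y)$ with one stock and one exogenous diffusion $Y$, and let $\F$ be generated by $(M,Z)$. Suppose that
\[
dM_t=\eta(Z_t)(dW_t+\lambda_t\,dt),\quad d\langle\ln S,W\rangle_t=\varrho\sqrt{\xi_t(t)}\,dt,\quad \langle Y,W\rangle=0,
\]
where $W$ is a Brownian motion, $\varrho\neq0$, $\eta>0$ is bounded and $C^2$, and the spot variance $\xi_t(t)$ is given by (\ref{xi}) with $u=t$. Then $\langle M\rangle$ determines $\eta(Z)$, and $\langle\eta(Z),M\rangle$ determines $\eta_x(Z)$. Hence $\G=\F$ as soon as $(\eta,\eta_x)$ is injective, for instance for $\eta(x,y)=(2+\tanh y)/(1+e^x)$. There may be three Brownian motions, of which only two are traded.
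\end{enumerate}
\end{remark}

We now state the results. Let $m(H)$ be the numerator of $H+\frac12$ in lowest terms, with $m(H)=\infty$ for irrational $H$. For each $N$, only finitely many $H\in(0,\frac12)$ have $m(H)<N$.

\begin{theorem}\label{thm:rep}
Let Condition \ref{c1} be satisfied.
\begin{enumerate}
\item If Condition \ref{c2} holds and $h\in E$ is real, there are buy-and-hold portfolios $c_\nu$, not depending on $M$, such that for every $M$
\[
\sup_{t\le T}|1+V^{c_\nu}_t-\Ec_t(h)|\to0\quad\text{a.s.}
\]
\item Let $M$ and the $\kappa_i$ be given, let $\varphi$ be $\G$-predictable and $M$-integrable, and let $\veps>0$. There is $N$ such that, whenever $\min_im(H_i)\ge N$, some buy-and-hold portfolio $c$ satisfies
\[
\PP\Big(\sup_{t\le T}\Big|V^c_t-\int_0^t\varphi\cdot dM\Big|>\veps\Big)<\veps .
\]
In particular, under Condition \ref{c2}, $\int\varphi\cdot dM$ is a ucp limit of buy-and-hold gains.
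\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:opt}
Let Conditions \ref{c1} and \ref{c2} be satisfied.
\begin{enumerate}
\item $v_\bh\ge\E[U(X_T)]$ for every $X\in\Ac$ with $\G$-predictable exposure. In particular, if $\G=\F$, then $v_\bh=v$ for every $U$.
\item Under Condition \ref{c3}, $v_\bh=v$ if and only if $\hat\varphi$ is $dt\,d\PP$-a.e.\ equal to a $\G$-predictable process.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:iff}
Let $d=1$, $\kappa\ge0$ and $M_t=\eta(W_t+\lambda t)$, where $W$ is an $\F$-Brownian motion and $\eta>0$, $\lambda\ne0$ are constants. Suppose that no stock is traded and that $U$ is a power utility. Then
\[
v_\bh=v\quad\text{if and only if}\quad H\text{ is irrational.}
\]
If $\kappa>0$ and $m=m(H)<\infty$, the logarithmic loss of certainty equivalent satisfies
\begin{equation}\label{loss}
0<\frac1a\ln\frac{v}{v_\bh}\le\frac{\lambda^2T}{2(1-a)}\Big(e^{\kappa T}\frac{(\kappa T)^m}{m!}\Big)^2 .
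\end{equation}
\end{theorem}

These are statements about suprema in a frictionless market. We do not claim that $v_\bh$ is attained, and the proofs give no bound on the number of swaps or on the size of the positions. For $\kappa=0$ and irrational $H$ we replicate constant proportions, and make no claim about general strategies.

\section{The hull of the kernel}

Let $\Ic$ be the set of $F\in\Oc$ such that $F(k_u)=0$ for all $u\in J$. The \emph{hull} of the kernel is the closed set
\[
\Zc=\{h\in E:\ F(h)=0\text{ for all }F\in\Ic\}.
\]
Under Condition \ref{c1} we also introduce
\[
\Pi_i=\{-\kappa_ie^{\mathrm i\pi(2l+1)/\alpha_i}:l\in\Z\},\qquad
\Vc=\operatorname{span}_\C\{s\mapsto e^{ps}\mathbf e_i:\ p\in\Pi_i,\ 1\le i\le d\}.
\]
The set $\Pi_i$ has $m(H_i)$ elements and is invariant under conjugation.

\begin{lemma}\label{lem:PL}
Let $f$ be bounded and holomorphic in an open sector of opening $\beta\in(\pi,2\pi)$. If $f$ decays exponentially along an interior ray from the vertex, then $f=0$.
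\end{lemma}
\begin{proof}
Moving the vertex along the ray, we may assume continuity up to the boundary. After a translation and a rotation, $g(w)=f(w^{\beta/\pi})$ is defined for $\re w\ge0$. For every $L>0$, the function $g(w)e^{Lw}$ is of exponential type. It is bounded by $\sup|f|$ on the imaginary axis, and it is bounded on an interior ray because $\beta>\pi$. The Phragm\'en--Lindel\"of principle, applied on each side of this ray and then in the half-plane, gives $|g(w)e^{Lw}|\le\sup|f|$. Let $L\to\infty$.
\end{proof}

\begin{prop}\label{prop:hull}
\begin{enumerate}
\item Under Condition \ref{c1}, $\Vc\subset\Zc$.
\item If $d=1$, $\kappa=0$ and $H$ is irrational, then $\Zc$ contains the constants.
\end{enumerate}
\end{prop}
\begin{proof}
1. We use the classical representation (cf.\ \cite{GM})
\begin{equation}\label{rho}
K_i(x)=\int_0^\infty e^{-px}\rho_i(p)\,dp,\qquad
\rho_i(p)=\frac{\pi^{-1}\sin(\pi\alpha_i)\,p^{\alpha_i}}
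{(p^{\alpha_i}+\kappa_i^{\alpha_i}e^{\mathrm i\pi\alpha_i})(p^{\alpha_i}+\kappa_i^{\alpha_i}e^{-\mathrm i\pi\alpha_i})}.
\end{equation}
The function $\rho_i$ is meromorphic on the Riemann surface of the logarithm. Its poles are simple, and lie at $|p|=\kappa_i$, $\arg p=\pi(2l+1)/\alpha_i\pm\pi$, $l\in\Z$. Their projections to $\C$ form $\Pi_i$. Call $\theta\in\R$ singular if it is the argument of a pole of some $\rho_i$. The singular directions form a discrete set which does not contain $0$.

For non-singular $\theta$, the function $\rho=(\rho_i)$ is bounded on the ray $\arg p=\theta$. Therefore
\[
r_\theta(u)(s)=\int_0^{\infty e^{\mathrm i\theta}}e^{-p(u-s)}\rho(p)\,dp
\]
defines a bounded holomorphic map $r_\theta$ from the half-plane $D_\theta=\{u\in\C:\re(ue^{\mathrm i\theta})>T+1\}$ into $E$. Let $\Ic_\theta=\{F\in\Oc:F\circ r_\theta=0\}$. Since $k_u$ is holomorphic for $\re u>T$ and equals $r_0(u)$ on $D_0$, we have $\Ic_0=\Ic$.

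If $\theta<\theta'<\theta+\pi$, then on $D_\theta\cap D_{\theta'}$ the difference $r_\theta-r_{\theta'}$ is $2\pi\mathrm i$ times the sum of the residues between the two rays. In particular $\Ic_\theta$ is constant between consecutive singular directions.

\emph{Crossing a singular direction $\theta_0$.} Choose $\delta\in(0,\pi/2)$ such that $\theta_0$ is the only singular direction in $[\theta_0-\delta,\theta_0+\delta]$. The maps $r_{\theta_0\pm\delta/2}$ and $r_{\theta_0\pm\delta}$ glue to a bounded holomorphic map $r_\pm$ on $D_\pm=D_{\theta_0\pm\delta/2}\cup D_{\theta_0\pm\delta}$. This is a sector of opening $\pi+\delta/2$. Write $\Ic_\pm=\Ic_{\theta_0\pm\delta}$.

The ray from the vertex of $D_+$ in the direction $e^{-\mathrm i\theta_0}$ is interior to $D_+$, and eventually lies in all four half-planes. There
\begin{equation}\label{stokes}
r_-(u)=r_+(u)+g(ue^{\mathrm i\theta_0}),\qquad g(w)=\sum_{i\in I}e^{-\kappa_iw}b_i .
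\end{equation}
Here $I$ is the set of $i$ for which $\rho_i$ has a pole $p_i$ of argument $\theta_0$, and $b_i$ is a non-zero multiple of $s\mapsto e^{p_is}\mathbf e_i$.

Let $F\in\Ic_-$, and expand over multi-indices $\mathbf n=(n_i)_{i\in I}$:
\[
F\Big(r_+(u)+\sum_{i\in I}\zeta_ib_i\Big)=\sum_{\mathbf n}\Phi_{\mathbf n}(u)\zeta^{\mathbf n}.
\]
The $\Phi_{\mathbf n}$ are holomorphic on $D_+$, and $|\Phi_{\mathbf n}|\le C2^{-|\mathbf n|}$ by Cauchy's inequalities. For $\sigma$ in the discrete set of values of $\sum n_i\kappa_i$, let $\Psi_\sigma$ be the sum of the corresponding $\Phi_{\mathbf n}$. Then
\begin{equation}\label{dir}
F(r_+(u)+g(w))=\sum_\sigma\Psi_\sigma(u)e^{-\sigma w},\qquad u\in D_+,\ w\in\C .
\end{equation}
By (\ref{stokes}), this vanishes when $u$ is far out on the ray and $w=ue^{\mathrm i\theta_0}$. If $\sigma$ were the least index with $\Psi_\sigma\ne0$, then $\Psi_\sigma$ would decay exponentially along the ray, contrary to Lemma \ref{lem:PL}. So all the $\Psi_\sigma$ vanish.

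As $\Psi_0=F\circ r_+$, we get $F\in\Ic_+$. By (\ref{dir}), also $F(\cdot+g(w))\in\Ic_+$ for every $w\in\C$. Exchanging the two sides gives $\Ic_+\subset\Ic_-$. Hence $\Ic_\theta=\Ic$ for every non-singular $\theta$.

\emph{Conclusion.} Let $\mathcal T$ be the set of $b\in E$ such that $F(\cdot+b)\in\Ic$ for all $F\in\Ic$. It is stable under addition, and it is the common zero set of the entire functions $b\mapsto F(k_u+b)$, $F\in\Ic$, $u\in J$. For each singular direction it contains all the $g(w)$.

Since the $\kappa_i$ are distinct, the vectors $g'(w)$ span $\operatorname{span}(b_i)_{i\in I}$. The sums $g(w_1)+\dots+g(w_{|I|})$ therefore cover an open subset of this space. By the identity theorem the whole space lies in $\mathcal T$, and so $\Vc\subset\mathcal T$. Finally $k_u\to0$ in $E$ as $u\to+\infty$, so every element of $\Ic$ vanishes at $0$. This gives $\mathcal T\subset\Zc$.

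2. Now $k_u(s)=u^{\alpha-1}(1-s/u)^{\alpha-1}/\Gamma(\alpha)$ is holomorphic on the universal cover of $\{|u|>T\}$. If $F\in\Ic$, continuation around the origin gives $F(e^{2\pi\mathrm il\alpha}k_u)=0$ for all $l\in\Z$ and $u>T$. As $\alpha$ is irrational, $F(\zeta k_u)=0$ for all $\zeta\in\C$. It remains to note that $\Gamma(\alpha)u^{1-\alpha}k_u\to1$ in $E$ as $u\to\infty$.
\end{proof}

\begin{lemma}\label{lem:int}
Assume Condition \ref{c1}. For real $h\in E$ and $\delta>0$ there is $N$, not depending on the $H_i$, such that $\Vc$ contains a real function within distance $\delta$ of $h$ whenever $\min_im(H_i)\ge N$.
\end{lemma}
\begin{proof}
By density and linearity we may take $h(s)=e^{zs}\mathbf e_i$ with $z\in\R$. Interpolate $w\mapsto e^{ws}$ at $N$ distinct points $p_l\in\Pi_i$, with Lagrange polynomials $L_l$. Hermite's formula reads
\[
e^{zs}-\sum_lL_l(z)e^{p_ls}=\frac1{2\pi\mathrm i}\oint_{|w|=3\kappa_i+2|z|}\frac{e^{ws}}{w-z}\prod_l\frac{z-p_l}{w-p_l}\,dw .
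\]
The right side has $C^1$ norm at most $C(z,\kappa_i,T)2^{-N}$. Take real parts, which preserves $\Vc$.
\end{proof}

\section{Replication by buy-and-hold portfolios}

\begin{lemma}\label{lem:HB}
The conclusion of point 1 of Theorem \ref{thm:rep} holds for every real $h\in\Zc$, without Conditions \ref{c1} and \ref{c2}.
\end{lemma}
\begin{proof}
Let $\Omega_\nu$ be the set of pairs $(\ell,q)$, where $\ell$ is a real linear form and $q$ a real bilinear form on the real part of $E$, both of norm at most $\nu$. It is compact for pointwise convergence. Extend the forms to $E$ and set
\[
\mathsf e_g(\ell,q)=\exp\big(\ell(g)-q(g,g)/2\big).
\]
The map $g\mapsto\mathsf e_g$ from $E$ into $C(\Omega_\nu)$ is entire and bounded on bounded sets.

Let $\mu$ be a real Radon measure on $\Omega_\nu$ which annihilates $\int c(u)\xi_0(u)\mathsf e_{k_u}du$ for every buy-and-hold portfolio $c$. Then $F(g)=\int\mathsf e_g\,d\mu$ belongs to $\Ic$, so $\mu$ annihilates $\mathsf e_h$. By the Hahn--Banach theorem there is $c_\nu$ with
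\[
\Big|\int c_\nu(u)\xi_0(u)\mathsf e_{k_u}du-\mathsf e_h\Big|\le\frac1\nu\quad\text{on }\Omega_\nu .
\]
Apply this to the zero forms, and to $\ell(g)=\int_0^tg\cdot dM$, $q(g,\tilde g)=\int_0^tg\cdot d\langle M\rangle\tilde g$. We obtain $\sup_t|1+V_t^{c_\nu}-\Ec_t(h)|\le2/\nu$ as soon as $\nu$ exceeds $(1+T)\sup|M|+\operatorname{Tr}\langle M\rangle_T$.
\end{proof}

The next lemma is classical for Brownian motion. It is related to the universal approximation theorem of \cite{CKP} for It\^o signatures, in which the bracket is added to the path. The bracket is not available to us as an integrator, and is removed by means of Appendix \ref{app}.

\begin{lemma}\label{lem:ucp}
Let $\Cc$ be the ucp closure of the span of the processes $\Ec(h)-1$, with $h\in E$ real. Then $\int\varphi\cdot dM\in\Cc$ for every $\G$-predictable $M$-integrable $\varphi$.
\end{lemma}
\begin{proof}
By dominated convergence for stochastic integrals, $\Ec(h)-1\in\Cc$ for step functions $h$. Fix $t<t'$ and $i$, and put $N_s=M^i_{s\wedge t'}-M^i_{s\wedge t}$. If $h$ is a step function vanishing after $t$, then
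\[
\frac1\veps\Big(\Ec(h+\veps\mathbf e_i1_{(t,t']})-\Ec(h)\Big)
=\Ec_t(h)\,\frac{e^{\veps N-\veps^2\langle N\rangle/2}-1}{\veps}\longrightarrow\Ec_t(h)N
\]
as $\veps\to0$. Hence $AN\in\Cc$ for every $A$ in the $L^0$ closure $\mathcal L_t$ of the span of these $\Ec_t(h)$.

Take a partition $(t_j)$ of $[0,t]$ and vectors $\vartheta_j\in\R^d$. Let $x_j$ and $y_j$ be the increments of $\vartheta_j\cdot M$ and of its bracket over $(t_{j-1},t_j]$. For all real $z_j$, the product $\prod_j\exp(z_jx_j-z_j^2y_j/2)$ is one of the $\Ec_t(h)$. Apply Lemma \ref{lem:runge} to each factor. Since multiplication is continuous in $L^0$, we get $\exp(\sum_jx_j)\in\mathcal L_t$. By the Stone--Weierstrass theorem, $\mathcal L_t$ then contains every $\sigma(M_s,s\le t)$-measurable variable.

A variable $A$ which is measurable for $\G$ at time $t$ is a.s.\ equal to a $\sigma(M_s,s\le t+\delta)$-measurable one. Letting $\delta\downarrow0$ and using the continuity of $M$, we again find $AN\in\Cc$. The monotone class theorem and dominated convergence now give the result for bounded $\varphi$, and truncation gives it in general.
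\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
Under Condition \ref{c2}, Proposition \ref{prop:hull} and Lemma \ref{lem:int} show that $\Zc$ contains every real $h\in E$. So point 1 follows from Lemma \ref{lem:HB}.

For point 2, Lemma \ref{lem:ucp} approximates $\int\varphi\cdot dM$ by a finite sum $\sum_la_l(\Ec(h_l)-1)$, which does not involve $K$. The map $h\mapsto\Ec(h)$ is continuous from $E$ into the ucp topology. By Lemma \ref{lem:int}, we may thus replace the $h_l$ by real elements of $\Vc$ once $\min_im(H_i)$ is large enough. Proposition \ref{prop:hull} and Lemma \ref{lem:HB} conclude the proof.
\end{proof}

\section{The optimal portfolio problem}

\begin{lemma}\label{lem:stop}
Let $X\in\Ac$, and suppose that $\int\varphi\cdot dM$ is the ucp limit of buy-and-hold gains $V^{c_\nu}$. Then $v_\bh\ge\E[U(X_T)]$.
\end{lemma}
\begin{proof}
For $\veps\in(0,1)$, the continuous processes $Y^\nu=X_0+(1-\veps)(\int\pi\cdot dS+V^{c_\nu})$ converge ucp to $Y=\veps X_0+(1-\veps)X\ge\veps X_0$. Let $\tau_\nu$ be the first time at which $Y^\nu=\veps X_0/2$, or $T$ if there is none. The process $Y^\nu$ stopped at $\tau_\nu$ belongs to $\Ac_\bh$, and $\PP(\tau_\nu<T)\to0$. As $U(Y^\nu_{\tau_\nu})\ge U(\veps X_0/2)$, Fatou's lemma and concavity give
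\[
v_\bh\ge\E[U(Y_T)]\ge\veps U(X_0)+(1-\veps)\E[U(X_T)].
\]
Let $\veps\to0$.
\end{proof}

The proof of the next lemma is a change of num\'eraire argument of the kind used in \cite{Kar}.

\begin{lemma}\label{lem:max}
Assume Condition \ref{c3} and $v_\bh=v$. Let $X^\nu\in\Ac_\bh$ be a maximizing sequence, with data $(\pi^\nu,c_\nu,\tau_\nu)$ in (\ref{Abh}). Then $X^\nu_t\to\hat X_t$ for each $t$ and $\tau_\nu\to T$, in probability. Moreover $\psi^{c_\nu}\to\hat\varphi$ in $dt\,d\PP$-measure.
\end{lemma}
\begin{proof}
Define $d\Q/d\PP=\hat X_T^a/\E[\hat X_T^a]$. Let $X\in\Ac$ and $N=X/\hat X$. For $0<\veps\le\frac12$, the quotients
\[
\big(U(\hat X_T+\veps(X_T-\hat X_T))-U(\hat X_T)\big)/\veps
\]
have non-positive expectation and increase as $\veps\downarrow0$. They are bounded below by the integrable variable $2(U(\hat X_T/2)-U(\hat X_T))$. Monotone convergence gives $\E^\Q[N_T]\le1$.

Apply this to the wealth which uses the proportions of $X$ on $(s,t]\times A$, with $A\in\mathcal F_s$, and those of $\hat X$ elsewhere. We get $\E^\Q[1_A(N_t/N_s-1)]\le0$. So $N$ is a $\Q$-supermartingale.

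Let $N^\nu=X^\nu/\hat X$. By homogeneity, $\E^\Q[U(N^\nu_T)]\to U(1)$. The convex function $g(y)=U(1)+y-1-U(y)$ is non-negative and vanishes only at $1$, and $\E^\Q[g(N^\nu_T)]\to0$. Thus $N^\nu_T\to1$ in probability, and $\veps_\nu=1-\E^\Q[\sqrt{N^\nu_T}]\to0$ by Fatou's lemma. The supermartingale property and It\^o's formula for $\sqrt{N^\nu}$ give
\[
\E^\Q\big[(\sqrt{N^\nu_t}-1)^2\big]\le2\veps_\nu,\qquad
\E^\Q\int_0^T\sqrt{N_t^\nu}\;\Delta^\nu_t\cdot\Sigma_t\Delta^\nu_t\,dt\le8\veps_\nu,
\]
where $\Delta^\nu=(\pi^\nu,\psi^{c_\nu}1_{[0,\tau_\nu]})/X^\nu-(\hat\pi,\hat\varphi)/\hat X$.

Hence $X^\nu_t\to\hat X_t$ in probability, and $\psi^{c_\nu}1_{[0,\tau_\nu]}\to\hat\varphi$ in measure. Since $\hat\varphi\ne0$ a.e., the measure of $\{t>\tau_\nu\}$ tends to $0$. The remaining assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Point 1, and with it the sufficiency in point 2, follows from Theorem \ref{thm:rep} and Lemma \ref{lem:stop}. Necessity follows from Lemma \ref{lem:max}, because the $\psi^{c_\nu}$ are $\G$-predictable.
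\end{proof}

\section{Rigidity for a rational Hurst index}\label{sec:rat}

Theorem \ref{thm:iff} will follow from the preceding sections and the next proposition. The proposition imposes no integrability or solvency condition on the approximating payoffs.

\begin{prop}\label{prop:rigid}
Let $d=1$, $\kappa\ge0$, $\eta>0$ and $b\in\R\setminus\{0\}$. Let $H$ be rational and let $W$ be a Brownian motion. Then $e^{bW_T}$ is not a limit in probability of linear combinations of $1$ and the variables $\exp(\eta\int_0^Tk_u\,dW)$, $u>T$.
\end{prop}

We first pass to an algebraic curve. Write $\alpha=m/n$ in lowest terms. Let $\mathcal P$ be the space of polynomials divisible by $P_*(s)=s^{m+1}(T-s)^{m+1}$. For $P\in\mathcal P$ put
\[
\begin{array}{lll}
e_P=P,&\tilde K=K,&\text{if }\kappa=0,\\[1mm]
e_P=P^{(m)}-(-1)^n\kappa^mP,\quad&\tilde K=K^{(m)}-(-1)^n\kappa^mK,\quad&\text{if }\kappa>0 .
\end{array}
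\]
In both cases $\int_0^Te_P$ is a fixed non-zero multiple of $\int_0^TP$. For $\kappa>0$, termwise differentiation of (\ref{K}) leaves in $\tilde K$ only the powers $x^{j\alpha-m-1}$, $1\le j<n$. So in both cases
\[
\tilde K(x)=\sum_{\gamma\in G}a_\gamma x^\gamma,\qquad a_\gamma\ne0,
\]
where $G\subset(-m-1,0)$ is a finite subset of $\frac1n\Z\setminus\Z$ whose elements are distinct modulo $\Z$. If $\gamma_0=\min G$, then $n\gamma_0$ is prime to $n$.

Set
\[
\beta_k(\gamma)=\frac{k!}{(\gamma+1)\cdots(\gamma+k+1)},\qquad\text{so that}\quad\beta_k(\gamma)\sim\Gamma(\gamma+1)k^{-\gamma-1}\quad(k\to\infty).
\]
For $t\in\{0,T\}$ and $P=\sum_kp_k(s-t)^k$, define $P^t_\gamma(u)=\sum_kp_k\beta_k(\gamma)(u-t)^{k+1}$. For $\gamma>-1$ and $u>t$,
\begin{equation}\label{beta}
\int_t^uP(s)(u-s)^\gamma ds=(u-t)^\gamma P^t_\gamma(u).
\end{equation}
Subtract the two cases of (\ref{beta}) and continue analytically in $\gamma$. After an integration by parts we find, for $u>T$,
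\begin{equation}\label{fP}
f_P(u):=\int_0^Te_Pk_u\,ds=\int_0^TP(s)\tilde K(u-s)\,ds
=\sum_{\gamma\in G}a_\gamma\big(x^{n\gamma}P^0_\gamma(u)-y^{n\gamma}P^T_\gamma(u)\big),
\end{equation}
where $x=u^{1/n}$ and $y=(u-T)^{1/n}$. Because $P_*$ divides $P$, each term is a polynomial in $x$ or in $y$ without constant term.

Thus $f_P$ is a meromorphic function on the Fermat curve $\mathcal X$, the compact Riemann surface of $x^n-y^n=T$, on which $u=x^n$. The part of $\mathcal X$ where $|u|>T$ consists of $n$ branches
\[
y=\omega x(1-T/u)^{1/n},\qquad\omega^n=1 .
\]
Each is a disc with coordinate $1/x$ and centre $\infty_\omega$. On the branch $\omega$,
\begin{equation}\label{branch}
f_P=\sum_{\gamma\in G}a_\gamma(1-\omega^{n\gamma})\,x^{n\gamma}P^0_\gamma(u)
+\sum_{\gamma\in G}a_\gamma\omega^{n\gamma}x^{n\gamma}\int_0^TP(s)(1-s/u)^\gamma ds .
\end{equation}
The first sum contains only positive powers of $x$, and the second only negative powers. Different $\gamma$ contribute different powers. So $f_P(\infty_1)=0$, and for $P\ne0$ the function $f_P$ has a pole at every other $\infty_\omega$. The real maturities $u>T$ lie on the branch $\omega=1$.

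Let $f_*=f_{P_*}$. Its $2|G|$ terms in (\ref{fP}) are linearly independent, because they transform by distinct characters when $x$ and $y$ are multiplied by $n$-th roots of unity. Since $n\gamma_0$ is prime to $n$, the $n^2$ determinations of $f_*$ are distinct algebraic functions of $u$. We can therefore fix $R>R'>T$ such that $f_*$ separates the points of $\mathcal X$ above each $u$ with $R'\le|u|\le R$.

Let $D$ be $\mathcal X$ with the discs $\{|u|\ge R\}$ removed from the branches $\omega\ne1$. Its boundary consists of $n-1$ circles, and it contains the whole branch $\omega=1$. Let $\Bc$ be the space of functions which are holomorphic in $D$, continuous on $\bar D$, and whose boundary values lie in the Sobolev space $H^1(\partial D)$. By the maximum principle, $\Bc$ is a Hilbert space for the $H^1$ norm, and point evaluations are continuous. The inequality
\[
\sum_{i+j=k}(1+|i|)^{-2}(1+|j|)^{-2}\le C(1+|k|)^{-2},
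\]
applied to Fourier series together with the Cauchy--Schwarz inequality, shows that multiplication extends to a bounded operator from the Hilbert tensor product $\Bc\otimes\Bc$ into $\Bc$.

Let $\Hc$ be the closure of $\{f_P:P\in\mathcal P\}$ in $\Bc$. Let $\mathsf m_l:\Hc^{\otimes l}\to\Bc$ be multiplication, $\mathsf m_0$ being the inclusion of the constants.

\begin{lemma}\label{lem:fred}
\begin{enumerate}
\item $\|e_P\|_{L^2(0,T)}\le C\|f_P\|_\Bc$ for $P\in\mathcal P$.
\item There are an integer $L$ and bounded operators $\Theta_l:\Hc^{\otimes(L+1)}\to\Hc^{\otimes l}$ such that $\mathsf m_{L+1}=\sum_{l=0}^L\mathsf m_l\Theta_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $P=\sum p_ks^k$. By (\ref{branch}), for $k\ge m+1$ the coefficient of $x^{n(\gamma_0+k+1)}$ in $f_P$ on a boundary circle is $a_{\gamma_0}(1-\omega^{n\gamma_0})\beta_k(\gamma_0)p_k$. Hence $|p_k|\le C(1+k)R^{-k}\|f_P\|_\Bc$. As $R>T$, the claim follows.

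2. Let $H^1_+$ be the closed span of the $u^j$, $j\ge0$, in $H^1(\{|u|=R\})$. Define
\[
\Lambda(u^j)=f_{s^jP_*}/\beta_j(\gamma_0),\qquad
\varsigma=a_{\gamma_0}(1-\omega^{n\gamma_0})\,x^{n\gamma_0}\,uP_*(u)\quad\text{on the branch }\omega .
\]
The function $\varsigma$ has no zero on the branches $\omega\ne1$.

We claim that $g\mapsto\Lambda g-\varsigma g$ is a compact operator from $H^1_+$ into $H^1(\partial D)$. For fixed $k$, as $j\to\infty$, the ratio $\beta_{j+k}(\gamma)/\beta_j(\gamma_0)$ tends to $1$ if $\gamma=\gamma_0$, and to $0$ if $\gamma>\gamma_0$. So the contribution of the first sum in (\ref{branch}) to $\Lambda$ differs from multiplication by $\varsigma$ by finitely many weighted shifts, with weights tending to $0$. The contribution of the second sum to $\Lambda(u^j)$ has norm at most $C(1+j)T^j$, while $u^j$ has norm of order $(1+j)R^j$. This part is Hilbert--Schmidt, which proves the claim. In particular $\Lambda$ is bounded from $H^1_+$ into $\Hc$.

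Let $\phi\in\Bc$ and $q=n(n-1)$. Above each $u$ with $R'\le|u|\le R$ there are $q$ points on the branches $\omega\ne1$. At these points we solve the Vandermonde system
\[
\phi=\varsigma\sum_{i=0}^{q-1}f_*^{\,i}\,g_i(u).
\]
By uniqueness the $g_i$ are single valued. They are holomorphic inside the annulus. Their supremum there and their $H^1$ norm on $|u|=R$ are at most $C\|\phi\|_\Bc$.

Split the Laurent series as $g_i=g_i^++g_i^-$, with $g_i^+\in H^1_+$. The Fourier coefficient of index $-k$ of $g_i$ on $|u|=R$ is at most $C(R'/R)^k\|\phi\|_\Bc$, so $\phi\mapsto g_i^-$ is compact. Consequently the operator
\[
\phi\mapsto\sum_if_*^{\,i}\,\Lambda g_i^+
\]
of $\Bc$ is the identity plus a compact operator. Its range has finite codimension, and is contained in $\sum_{l\le q}\operatorname{ran}\mathsf m_l$.

The increasing subspaces $\sum_{l\le L}\operatorname{ran}\mathsf m_l$ therefore become stationary. For some $L$, the range of $\mathsf m_{L+1}$ is thus contained in that of $(\mathsf m_0,\dots,\mathsf m_L):\bigoplus_{l\le L}\Hc^{\otimes l}\to\Bc$. For bounded operators on Hilbert spaces, inclusion of ranges implies factorization \cite{Douglas}.
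\end{proof}

The inner product $(f_P,f_Q)_\Bc$ is real for real $P,Q$, because $\partial D$ is invariant under conjugation. So $\Hc$ is the complexification of the real Hilbert space $\Hc_\R$ generated by the $f_P$ with $P$ real. For $u\in(T,\infty]$, let $\delta_u\in\Hc_\R$ represent evaluation at $u$. Here $\infty$ stands for $\infty_1$, so that $\delta_\infty=0$. Let $W'$ be an isonormal Gaussian process on $\Hc_\R$.

\begin{lemma}\label{lem:PZ}
On the space of finite real sums
\[
Y=\sum_jc_j\exp\big(W'(\delta_{u_j})-\|\delta_{u_j}\|^2/2\big),\qquad u_j\in(T,\infty],
\]
every sequence which is Cauchy in probability is Cauchy in $L^2$.
\end{lemma}
\begin{proof}
Let $N_l=\|\sum_jc_j\delta_{u_j}^{\otimes l}\|$. This is the norm of the functional $z\mapsto\sum_jc_j(\mathsf m_lz)(u_j)$ on $\Hc^{\otimes l}$. By Lemma \ref{lem:fred},
\[
\mathsf m_{L+1+i}=\sum_{l\le L}\mathsf m_{l+i}(\Theta_l\otimes\mathrm I),\qquad\text{so}\qquad N_{L+1+i}\le C\sum_{l\le L}N_{l+i}\quad(i\ge0).
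\]
By induction $N_l\le C^l\max_{i\le L}N_i$, with $C$ independent of $Y$.

The component of $Y$ in the $l$-th Wiener chaos has $L^2$ norm $N_l/\sqrt{l!}$. By hypercontractivity \cite[Ch.\ 5]{Janson}, its $L^4$ norm is at most $3^{l/2}$ times as large. Hence
\[
\|Y\|_4\le\sum_l3^{l/2}N_l/\sqrt{l!}\le C\max_{i\le L}N_i\le C\|Y\|_2 .
\]
The Paley--Zygmund inequality now bounds $\PP(|Y|\ge\|Y\|_2/2)$ below by a positive constant independent of $Y$. Apply this to differences of terms of the sequence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
Suppose that an approximating sequence exists.

1. \emph{Conditioning.} By Lemma \ref{lem:fred}, $\iota f_P=e_P/\eta$ defines a bounded operator $\iota:\Hc_\R\to L^2(0,T)$. After multiplying the norm of $\Bc$ by a constant, $\|\iota\|\le1$. By (\ref{fP}), $\iota^*(\eta k_u)=\delta_u$. Put $\chi=\iota^*b$, where $b$ is regarded as a constant function.

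The assumed convergence depends only on the law of $W$. We may therefore realize the Wiener integrals as
\[
\int_0^Th\,dW=W'(\iota^*h)+W''\big((\mathrm I-\iota\iota^*)^{1/2}h\big),
\]
with $W''$ isonormal on $L^2(0,T)$ and independent of $W'$. Pass to an a.s.\ convergent subsequence, and fix a typical value of $W''$. After multiplication by a constant, we obtain sums $Y^\nu$ as in Lemma \ref{lem:PZ} which converge a.s.\ to $\exp(W'(\chi)-\|\chi\|^2/2)$. By that lemma they converge in $L^2$. Projection on each chaos gives
\begin{equation}\label{tensor}
\sum_jc^\nu_j\,\delta_{u^\nu_j}^{\otimes l}\longrightarrow\chi^{\otimes l},\qquad l\ge0 .
\end{equation}

2. \emph{The limit is a point of the curve.} By (\ref{tensor}), every polynomial relation among the functions $f_P$ also holds among the numbers $(f_P,\chi)$. So $f_P\mapsto(f_P,\chi)$ extends to a character of the unital algebra generated by the $f_P$.

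This algebra lies between $\C[f_*]$ and the ring of regular functions on the affine curve $\mathcal X^\circ=\mathcal X\setminus\{\infty_\omega:\omega\ne1\}$. That ring is integral over $\C[f_*]$, since $f_*$ has a pole at each deleted point. By the lying-over theorem and the Nullstellensatz, the character is evaluation at a point $z\in\mathcal X^\circ$. Thus, with a constant $b'\ne0$,
\begin{equation}\label{point}
f_P(z)=\frac b\eta\int_0^Te_P\,ds=b'\int_0^TP\,ds\qquad\text{for all }P\in\mathcal P .
\end{equation}

3. \emph{There is no such point.} As all the $f_P$ vanish at $\infty_1$, the point $z$ lies above some $u_0\in\C$. Introduce the commuting operators
\[
\mathsf D_\gamma Q=((u_0-s)Q)'-\gamma Q .
\]
They satisfy $(\mathsf D_\gamma Q)(u_0-s)^\gamma=(Q\,(u_0-s)^{\gamma+1})'$. By (\ref{beta}), it follows that $(\mathsf D_\gamma Q)^t_\gamma(u_0)=0$ whenever $Q(t)=0$. This holds first for $u_0>t$ and $\gamma>-1$, and then in general, since the expression is polynomial in $u_0$ and rational in $\gamma$.

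Take $Q=(s(T-s))^{m+1+|G|}$ and $P=(\prod_{\gamma\in G}\mathsf D_\gamma)Q\in\mathcal P$. Every term of (\ref{fP}) vanishes at $z$. (If $x$ or $y$ is zero at $z$, the corresponding terms vanish because they have no constant term.) So $f_P(z)=0$. But $\int_0^TP=\prod_\gamma(-\gamma)\int_0^TQ\ne0$, which contradicts (\ref{point}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
By \cite{Merton}, the optimal wealth is $\hat X=X_0\Ec(\hat h)$ with the constant $\hat h=\lambda/(\eta(1-a))$. So Condition \ref{c3} holds. For real $h\in E$, a Gaussian computation gives
\begin{equation}\label{gauss}
\E[U(X_0\Ec_T(h))]=v\exp\Big(-\frac{a(1-a)\eta^2}2\int_0^T(h-\hat h)^2ds\Big).
\end{equation}
By Lemmas \ref{lem:HB} and \ref{lem:stop}, this is a lower bound for $v_\bh$ whenever $h\in\Zc$. If $H$ is irrational, then $\hat h\in\Zc$ by Proposition \ref{prop:hull} and Lemma \ref{lem:int}, and so $v_\bh=v$.

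Let $H$ be rational, and suppose that $v_\bh=v$. By Lemma \ref{lem:max}, $X_0+V^{c_\nu}_{T/2}\to\hat X_{T/2}$ in probability. Replace the integrals over $u$ in (\ref{V}) by Riemann sums. This contradicts Proposition \ref{prop:rigid}, with horizon $T/2$ and $b=\lambda/(1-a)$. Hence $v_\bh<v$.

Finally let $\kappa>0$ and $\alpha=m/n$. Then $\Pi$ is the set of solutions of $p^m=(-1)^{m+n}\kappa^m$. The real function
\[
h(s)=\frac{\hat h}m\sum_{p\in\Pi}e^{ps}=\hat h\sum_{j\ge0}(-1)^{j(m+n)}\frac{(\kappa s)^{jm}}{(jm)!}
\]
belongs to $\Vc\subset\Zc$ and satisfies $|h-\hat h|\le|\hat h|e^{\kappa T}(\kappa T)^m/m!$. Insertion into (\ref{gauss}) gives (\ref{loss}).
\end{proof}

\appendix
\section{Appendix}\label{app}

The following lemma is a version in measure of the Runge theorem for the heat equation \cite{Jones}. We derive it from the classical Runge theorem.

\begin{lemma}\label{lem:runge}
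For any real random variables $x$ and $y$, the variable $e^x$ belongs to the $L^0$ closure of the span of $\exp(zx-z^2y/2)$, $z\in\R$.
\end{lemma}
\begin{proof}
The closure contains the derivatives in $z$ at $z=0$. These are polynomial solutions of $\partial_yf+\frac12\partial_x^2f=0$ which reduce to the monomials $x^k$ at $y=0$. Hence they span all polynomial solutions.

For $g$ holomorphic near $y$, put
\[
(\mathsf Pg)(x,y)=\sum_{k\ge0}(-2)^kg^{(k)}(y)\Big(\frac{x^{2k}}{(2k)!}+\frac{x^{2k+1}}{(2k+1)!}\Big).
\]
If $g$ is a polynomial, then $\mathsf Pg$ is a polynomial solution. If $g(y)=Ce^{-y/2}$, then $\mathsf Pg=g(y)e^x$. By Cauchy's inequalities, for every $r>0$,
\[
|(\mathsf Pg)(x,y)|\le C(r,x)\sup_{|w-y|\le r}|g(w)| .
\]

Given $\veps>0$, choose finitely many disjoint compact intervals $I_j$ of length at most $\veps$, with $\PP(y\notin\bigcup I_j)\le\veps$, and choose points $y_j\in I_j$. For small $r$, the closed $r$-neighbourhoods of the $I_j$ in $\C$ are disjoint, and their union has connected complement. By Runge's theorem there are polynomials $g_\nu$ converging uniformly to $e^{(y_j-w)/2}$ on the $j$-th neighbourhood, for all $j$. Then $\re\mathsf Pg_\nu(x,y)\to e^{(y_j-y)/2}e^x$ on $\{y\in I_j\}$. Since $|y_j-y|\le\veps$ there and $\veps$ is arbitrary, the lemma follows.
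\end{proof}

\begin{thebibliography}{99}
\bibitem{ALS} B. Acciaio, M. Larsson, W. Schachermayer, The space of outcomes of semi-static trading strategies need not be closed, arXiv:1606.00631.
\bibitem{AT} Y. Aktar, E. Taflin, A remark on smooth solutions to a stochastic control problem with a power terminal cost function and stochastic volatilities, arXiv:1405.3566.
\bibitem{BFG} C. Bayer, P. Friz, J. Gatheral, Pricing under rough volatility, \emph{Quant. Finance} 16 (2016).
\bibitem{Bergomi} L. Bergomi, Smile dynamics II, \emph{Risk}, October 2005.
\bibitem{BKR} T. Bj\"ork, Y. Kabanov, W. Runggaldier, Bond market structure in the presence of marked point processes, \emph{Math. Finance} 7 (1997).
\bibitem{Buehler} H. Buehler, Consistent variance curve models, \emph{Finance Stoch.} 10 (2006).
\bibitem{CKP} M. Ceylan, A. P. Kwossek, D. J. Pr\"omel, Universal approximation with signatures of non-geometric rough paths, arXiv:2602.05898.
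\bibitem{DKO} P. Di Tella, M. Keller-Ressel, B. Ongarato, Three options are roughly enough: variance-optimal semi-static hedging in the rough Heston model, arXiv:2610.13543.
\bibitem{Douglas} R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, \emph{Proc. Amer. Math. Soc.} 17 (1966).
\bibitem{ELW} D. Egloff, M. Leippold, L. Wu, The term structure of variance swap rates and optimal variance swap investments, \emph{J. Financ. Quant. Anal.} 45 (2010).
\bibitem{ET} I. Ekeland, E. Taflin, A theory of bond portfolios, \emph{Ann. Appl. Probab.} 15 (2005).
\bibitem{ER} O. El Euch, M. Rosenbaum, Perfect hedging in rough Heston models, arXiv:1703.05049.
\bibitem{FHT} M. Fukasawa, B. Horvath, P. Tankov, Hedging under rough volatility, arXiv:2105.04073.
\bibitem{GM} R. Gorenflo, F. Mainardi, Fractional calculus: integral and differential equations of fractional order, in \emph{Fractals and Fractional Calculus in Continuum Mechanics}, Springer, 1997.
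\bibitem{HL} M. Haugh, A. Lo, Asset allocation and derivatives, \emph{Quant. Finance} 1 (2001).
\bibitem{IJS} A. \.Ilhan, M. Jonsson, R. Sircar, Optimal investment with derivative securities, \emph{Finance Stoch.} 9 (2005).
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{Jones} B. F. Jones, An approximation theorem of Runge type for the heat equation, \emph{Proc. Amer. Math. Soc.} 52 (1975).
\bibitem{Kar} C. Kardaras, On the closure in the Emery topology of semimartingale wealth-process sets, \emph{Ann. Appl. Probab.} 23 (2013).
\bibitem{MR} J. Martinet, J.-P. Ramis, Elementary acceleration and multisummability I, \emph{Ann. Inst. H. Poincar\'e Phys. Th\'eor.} 54 (1991).
\bibitem{Merton} R. C. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, \emph{Rev. Econom. Statist.} 51 (1969).
\bibitem{Pham} H. Pham, Smooth solutions to optimal investment models with stochastic volatilities and portfolio constraints, \emph{Appl. Math. Optim.} 46 (2002).
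\bibitem{Ross} S. Ross, Options and efficiency, \emph{Quart. J. Econ.} 90 (1976).
\bibitem{Zar} T. Zariphopoulou, A solution approach to valuation with unhedgeable risks, \emph{Finance Stoch.} 5 (2001).
\end{thebibliography}

\end{document}
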